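# Distributed Stochastic Successive Convex Approximation Converges at Rate $T^{-2/7}$ under a Lipschitz Hessian and Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a convergence rate for S-NEXT, the distributed stochastic successive convex approximation method of Di Lorenzo and Scardapane, on nonconvex composite problems over a compact convex set. We assume that the expected cost has a Lipschitz Hessian, and that the stochastic gradients are bounded, with nondegenerate covariance and Lipschitz first three moments. With step sizes tuned to the horizon $T$, each agent's running average attains a time-averaged expected Frank–Wolfe gap of $O(T^{-2/7})$. The usual analysis of recursive gradient averaging gives $T^{-1/4}$. The leading term depends on neither the graph nor the surrogates, and shows a linear speedup when agents sample independently. The same bound holds for momentum Frank–Wolfe, and for Lion and exactly orthogonalized Muon with weight decay. The proof rests on an entropy balance that tolerates the perturbations caused by the network and the surrogates. Without the covariance and moment assumptions, and in unrestricted dimension, we show that S-NEXT with constant step sizes $\alpha\le\rho\le1/2$ cannot beat $T^{-1/4}/\log T$.

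## 1 Introduction

Many estimation and learning tasks ask a network of $I$ agents to solve

$$
\min_{x\in\mathcal K}\;U(x)\triangleq F(x)+G(x),\qquad F(x)\triangleq\mathbb E\sum_{i=1}^I f_i(x,\xi). \tag{1}
$$

Here $f_i$ is a possibly nonconvex cost private to agent $i$, $G$ is convex, and $\mathcal K\subset\mathbb R^p$ is compact and convex. We measure stationarity by the Frank–Wolfe gap

$$
\operatorname{gap}(x)\triangleq\Gamma(x,\nabla F(x)),\qquad \Gamma(x,d)\triangleq\max_{u\in\mathcal K}\{\langle d,x-u\rangle+G(x)-G(u)\}.
$$

The gap is nonnegative and vanishes exactly at the stationary points of (1).

Di Lorenzo and Scardapane [1] proposed S-NEXT for this problem and stated an asymptotic convergence theorem. At each iteration, an agent takes one stochastic gradient, solves one convex subproblem, and exchanges two vectors with its neighbors. A step size $\alpha$ moves the iterate, and a step size $\rho$ updates a recursive average of gradients.

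This average lags behind the current gradient by $O(\alpha/\rho)$. Treating the lag as an error leads to a bound of order $1/(\alpha T)+\sqrt\rho+\alpha/\rho$, which is never better than $T^{-1/4}$. We show that, under suitable assumptions, the algorithm pays only for the *square* of the lag.

**Related works.** S-NEXT combines the gradient tracking of [2] with the stochastic successive convex approximation (SCA) of [3]. For decentralized composite problems, a one-sample proximal method attains the rate $T^{-1/4}$ with linear speedup [4]. Variance-reduced SCA attains $T^{-1/3}$ [5], but it evaluates each sample at two points and needs sample gradients that are Lipschitz in mean square. We assume neither.

With one agent and linear surrogates, S-NEXT is a momentum Frank–Wolfe method [6]. This family includes Lion and Muon with weight decay [7, 8, 9], and its standard nonconvex rate with fresh samples is $T^{-1/4}$ [8, 9, 10]. A faster rate for Muon is known for shuffled finite sums [11].

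With a Lipschitz Hessian, the exponent $2/7$ has been reached for centralized unconstrained problems by restarts [12], extrapolated gradient queries [13], and online learning [14]. The closest constrained result is due to Buzaglo and Kornowski [15]. Their centralized nested-loop method makes a Goldstein version of the gap at most $\varepsilon$, using $O(\delta^{-1}\varepsilon^{-3})$ gradients and $O(\delta^{-1}\varepsilon^{-5})$ linear subproblems. At the radius $\delta=\sqrt\varepsilon$ suited to Lipschitz Hessians, these dimension-free counts are $\varepsilon^{-7/2}$ and $\varepsilon^{-11/2}$.

**Contributions.** Under Assumption A below, we prove that tuned S-NEXT, started from any feasible points, satisfies

$$
\frac1T\sum_{t<T}\mathbb E\operatorname{gap}(\tilde x_i^t)\le 3D\Big(\frac{M\Delta^2\sigma^4}{T^2}\Big)^{1/7}+C\,T^{-2/7-1/49}.
$$

Here $\tilde x_i^t$ is a running average of agent $i$'s iterates, $D$ is the diameter of $\mathcal K$, $M$ is the Lipschitz constant of the Hessian, and $\Delta$ bounds the initial suboptimality. The quantity $\sigma^2$ is $p$ times the largest directional noise variance, so it equals the total variance for isotropic noise. The graph, the surrogates and the smallest directional variance enter only through $C$, which is polynomial in the problem parameters.

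To our knowledge, this is the first $T^{-2/7}$ guarantee for a distributed constrained method using one gradient per sample. It also appears to be the first for unmodified momentum Frank–Wolfe, Lion and Muon. Section 4 shows that no such bound holds with constants depending only on smoothness, diameter and noise magnitude.

The main new estimate is a Fisher information bound for the averaged gradient (Proposition 4). It allows a discontinuous best response, discrete state-dependent noise, and small adversarial errors in the subproblems.

Several ingredients are borrowed. The energy function adapts that of [7], smoothed as in [16]. Second-order cancellation of the lag appears in [13, 14], and random-walk noise is used to stabilize a best response in [17]. The entropy and commutator computations are modeled on kinetic theory [18, 19].

## 2 In-Network Stochastic SCA beyond the $T^{-1/4}$ Rate

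**Assumption A.**

- **(A1)** $\mathcal K$ is compact and convex, with diameter $D>0$. $G$ is convex and $B$-Lipschitz on $\mathcal K$.
- **(A2)** $F$ is $C^2$ near $\mathcal K$, and $\nabla^2F$ is $M$-Lipschitz on $\mathcal K$.
- **(A3)** The samples $\xi^t$ are i.i.d. Agent $i$ observes a Borel stochastic gradient $g_i(x,\xi)$, with $\|g_i\|\le B$ and $\mathbb E\sum_ig_i(x,\xi)=\nabla F(x)$.
- **(A4)** The mean, covariance and third central moment tensor of $\sum_i g_i(x_i,\xi)$ are $L$-Lipschitz in $(x_1,\dots,x_I)\in\mathcal K^I$. When all $x_i=x$, we denote the last two by $\Sigma(x)$ and $\Theta(x)$.
- **(A5)** For some $\varsigma>0$, we have $\varsigma^2\,\mathrm{Id}\preceq\Sigma(x)\preceq(\sigma^2/p)\,\mathrm{Id}$ on $\mathcal K$.
- **(A6)** Each surrogate $\tilde f_i(\cdot\,;x,\xi)$ is convex and differentiable, with gradient norm at most $B$ on $\mathcal K$.

Typically $g_i=\nabla f_i$. Bounded Lipschitz sample gradients, as assumed in [1], imply A4. However, A4 does not require any sample gradient to be continuous.

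*On network topology.* The agents communicate over a fixed directed graph, with nonnegative weights $W=(w_{ij})$ supported on its edges and self-loops.

- **(A7)** $W$ is doubly stochastic and $\lambda\triangleq\|W-\mathbf 1\mathbf 1^{\mathsf T}/I\|_2<1$.

The inequality holds when the graph is strongly connected and all its edges and self-loops have positive weight.

---

**Algorithm 1: S-NEXT [1], with constant step sizes**

Fix $x_i^0\in\mathcal K$. Write $g_i^t=g_i(x_i^t,\xi^t)$ and $\tilde\pi_i^t=Iy_i^t-g_i^t$. Set $y_i^0=g_i^0$ and $d_i^0=Iy_i^0$. For $t\ge0$, agent $i$ computes

$$
\begin{aligned}
\hat x_i^t&\in\arg\min_{u\in\mathcal K}\big\{\rho\,\tilde f_i(u;x_i^t,\xi^t)+\langle\rho\tilde\pi_i^t+(1-\rho)d_i^t,u\rangle+G(u)\big\},\\
x_i^{t+1}&=\textstyle\sum_jw_{ij}\big(x_j^t+\alpha(\hat x_j^t-x_j^t)\big),\\
y_i^{t+1}&=\textstyle\sum_jw_{ij}y_j^t+g_i^{t+1}-g_i^t,\\
d_i^{t+1}&=(1-\rho)d_i^t+\rho Iy_i^{t+1}.
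\end{aligned}
$$

---

Ties are broken by any measurable function of $\xi^0,\dots,\xi^t$. Each agent reports the running average

$$
\tilde x_i^0=x_i^0,\qquad \tilde x_i^{t+1}=(1-\rho)\tilde x_i^t+\rho x_i^t,
$$

which is never fed back into the iteration. For constants $a,r>0$, we take

$$
\alpha=aT^{-5/7}\le1,\qquad\rho=rT^{-4/7}\le1. \tag{2}
$$

*Conventions.* The letter $C$, and the constant in $O(\cdot)$, denote quantities bounded by a universal polynomial in

$$
p,\ I,\ (1-\lambda)^{-1},\ B,\ L,\ M,\ D,\ \sigma,\ \varsigma^{-1},\ a^{\pm1},\ r^{\pm1}.
$$

After a translation, $0\in\mathcal K$. All scales are powers of $\theta\triangleq T^{-1/49}$:

$$
\alpha=a\theta^{35},\qquad\rho=r\theta^{28},\qquad\delta\triangleq\theta^{15},\qquad b\triangleq\theta^{-5},\qquad T_0\triangleq\lceil\theta^{-30}\rceil.
$$

Our target remainder is $C\theta^{15}$, and the gap is at most $C$. We may therefore assume $\theta\le1/C$ whenever needed. We will use $(1-\rho)^{T_0-1}+\lambda^{T_0}\le C\alpha$.

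### 2.1 Development of the bound: A constructive approach

The iterate and the averaged gradient behave like the position and momentum of a weakly damped particle. Noise adds energy when the momentum lies where the best response changes quickly. The deterministic motion nearly preserves volume, so it cannot hold the momentum there against the noise. The next five steps make this precise.

**Step 1 (Reduction to one perturbed recursion).** Define the best-response set

$$
\operatorname{BR}(d)\triangleq\arg\min_{u\in\mathcal K}\{\langle d,u\rangle+G(u)\}.
$$

Let $x^t$, $\tilde x^t$, $v^t$ and $m^{t+1}$ be the network means of $x_i^t$, $\tilde x_i^t$, $\hat x_i^t$ and $d_i^t$, respectively. Let $g^t=\sum_ig_i^t$. Write $\mathbb E_t$ for expectation given $\xi^0,\dots,\xi^{t-1}$. These samples determine $x^t$ and, for $t\ge1$, $m^t$.

**Proposition 1.** *Under A1–A7, the following hold.*

*(R1) We have $x^{t+1}=x^t+\alpha(v^t-x^t)$ and, for $t\ge1$, $m^{t+1}=(1-\rho)m^t+\rho g^t$. Moreover, $x^t,v^t\in\mathcal K$ and $\|g^t\|,\|m^t\|\le C$.*

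*(R2) The conditional mean, covariance and third central moment of $g^t$ are within $C(\alpha+\lambda^t)$ of $\nabla F(x^t)$, $\Sigma(x^t)$ and $\Theta(x^t)$.*

*(R3) For $t\ge T_0$, $v^t$ is a convex combination of points in sets $\operatorname{BR}(m^t+\rho e)$ with $\|e\|\le C$.*

*Proof.* Bold letters denote stacked local variables, and $\perp$ denotes the deviation from the network mean. The vector $\mathbf s^t=\mathbf y^t-\mathbf g^t$ satisfies

$$
\mathbf s^0=0,\qquad\mathbf s^{t+1}=W\mathbf s^t+(W-\mathrm{Id})\mathbf g^t.
$$

It therefore has zero mean and norm at most $2B\sqrt I/(1-\lambda)$. Hence $\sum_iy_i^t=g^t$, and $y_i^t$, $\tilde\pi_i^t$, $d_i^t$ have norm at most $C$. This gives R1.

Next, $\|\mathbf x_\perp^{t+1}\|\le\lambda\|\mathbf x_\perp^t\|+C\alpha$, so

$$
\|\mathbf x_\perp^t\|\le C(\alpha+\lambda^t). \tag{3}
$$

Together with A4, this gives R2.

We also have $\mathbf s^{t+1}-\mathbf s^t=(W-\mathrm{Id})\mathbf y_\perp^t$, and $\|(W-\mathrm{Id})\mathbf z\|\ge(1-\lambda)\|\mathbf z\|$ for zero-mean $\mathbf z$. Thus every sum of consecutive $\mathbf y_\perp^s$ has norm at most $C$. Summation by parts gives, for $t\ge T_0$,

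$$
\mathbf d_\perp^t=(1-\rho)^t\mathbf d_\perp^0+\rho I\sum_{s=1}^t(1-\rho)^{t-s}\mathbf y_\perp^s=O(\rho).
$$

Hence $d_i^t=m^t+O(\rho)$. The optimality condition of the subproblem is

$$
\hat x_i^t\in\operatorname{BR}\big((1-\rho)d_i^t+\rho\tilde\pi_i^t+\rho\nabla\tilde f_i(\hat x_i^t;x_i^t,\xi^t)\big),
$$

and R3 follows from A6. ∎

Steps 2–5 use the algorithm only through R1–R3.

**Step 2 (Removing the lag).** Let $\mathsf E$ denote expectation when $t$ is also drawn uniformly from $\{T_0,\dots,T-1\}$, independently of the samples. We then drop the time index, and a superscript $+$ denotes time $t+1$. Define the lag $\beta^t\triangleq\nabla F(x^t)-m^t$ and the averaged noise

$$
n^1=0,\qquad n^{t+1}=(1-\rho)n^t+\rho(g^t-\mathbb E_tg^t).
$$

**Proposition 2.** *We have*

$$
\|\beta\|\le C\theta^7+\|n\|,\qquad\mathsf E\|n\|^2\le C\theta^{28},\qquad\mathsf E\|\beta\|^4\le C\theta^{28}, \tag{4}
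$$

$$
\mathsf E\operatorname{gap}(\tilde x)\le\mathsf E\,\Gamma(x,m)+D\sigma\sqrt{\rho/2}+\frac{MD^3\alpha^2}{2\rho^2}+C\theta^{21}. \tag{5}
$$

*Proof.* By R1, $\|n^t\|\le C$. By R2 and orthogonality of martingale increments, $\mathbb E\|n^t\|^2\le\sigma^2\rho/2+C\rho^2$.

Since $x^{t+1}-\tilde x^{t+1}=(1-\rho)(x^t-\tilde x^t)+x^{t+1}-x^t$, we have $\|x^t-\tilde x^t\|\le D\alpha/\rho$. Expanding $\nabla F$ around $\tilde x^{t+1}$ cancels the linear terms and yields

$$
\|(1-\rho)\nabla F(\tilde x^t)+\rho\nabla F(x^t)-\nabla F(\tilde x^{t+1})\|\le\tfrac12M\rho\|x^t-\tilde x^t\|^2.
$$

Unrolling the recursion for $m^t$ therefore gives, for $t\ge T_0$,

$$
\|m^t-\nabla F(\tilde x^t)-n^t\|\le\frac{MD^2\alpha^2}{2\rho^2}+C\alpha. \tag{6}
$$

Here the terms $\lambda^s$ of R2 contribute at most $C\big((1-\rho)^{t/2-1}+\lambda^{t/2}\big)\le C\alpha$, as one sees by splitting the sum at $s=t/2$. Since $\nabla F$ is $C$-Lipschitz and $\alpha/\rho\le C\theta^7$, (4) follows.

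For (5), write

$$
\operatorname{gap}(\tilde x)=\big[\langle\nabla F(\tilde x),\tilde x-x\rangle+G(\tilde x)-G(x)\big]+\Gamma(x,\nabla F(\tilde x)).
$$

By smoothness of $F$ and convexity of $G$, the bracket is at most $(U(\tilde x)-U(\tilde x^+))/\rho+C\rho$. Its mean telescopes and is at most $C/(\rho T)+C\rho\le C\theta^{21}$. The last term is at most $\Gamma(x,m)+D\|m-\nabla F(\tilde x)\|$. Now apply (6). ∎

**Step 3 (Smoothing the best response).** It remains to bound $\mathsf E\,\Gamma(x,m)$. Put $P\triangleq m/\rho$ and $\omega\triangleq P^+-P=g-m$. Then $\|\omega\|\le C$, and R2 gives

$$
\mathbb E_t\omega=\beta+O(\alpha),\qquad
\mathbb E_t\omega^{\otimes2}=\Sigma(x)+O(\alpha+\|\beta\|^2),\qquad
\mathbb E_t\omega^{\otimes3}=\Theta(x)+O(\alpha+\|\beta\|). \tag{7}
$$

Let $Z,Z'\in\mathbb R^p$ have i.i.d. standard logistic entries, independent of everything else. They appear only in the analysis, and $\mathsf E$ now averages over them as well. Their density $\ell(z)=\prod_j\frac14\operatorname{sech}^2(z_j/2)$ satisfies

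$$
\nabla\ell=-S\ell,\quad S_j(z)=\tanh(z_j/2),\qquad
\|\nabla^k\ell\|\le C\ell\ \ (k\le4),\qquad
\ell(z+z')\le e^{\|z'\|_1}\ell(z). \tag{8}
$$

Let $q$ be the density of $(X,Q)\triangleq(x+\delta Z,\;P+bZ')$, and let $X_{\mathcal K}$ be the projection of $X$ onto $\mathcal K$. Define

$$
\psi\triangleq\nabla_Q\log q,\qquad J\triangleq\mathsf E\|\psi\|^2,\qquad J_\Sigma\triangleq\mathsf E\langle\psi,\Sigma(X_{\mathcal K})\psi\rangle\ge\varsigma^2J,
$$

where $\psi$ is evaluated at $(X,Q)$. By (8),

$$
\|\psi\|\le C/b,\qquad\|\nabla_X\log q\|\le C/\delta.
$$

The derivatives of $\log q$ of orders one to four are bounded, and $q$ decays exponentially. This justifies all integrations by parts below.

The function

$$
h(Q)\triangleq\max_{u\in\mathcal K}\{-\langle Q,u\rangle-G(u)/\rho\}
$$

is convex and $D$-Lipschitz. For almost every $Q$, the set $\operatorname{BR}(\rho Q)$ is the single point $u(Q)=-\nabla h(Q)$. Set

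$$
h_b(P)\triangleq\mathbb E_{Z'}h(P+bZ'),\qquad\bar u\triangleq-\nabla h_b(P)=\mathbb E_{Z'}u(Q),\qquad H\triangleq\nabla^2h_b(P)\succeq0.
$$

Differentiating the kernel gives $H=-b^{-1}\mathbb E_{Z'}[u(Q)S(Z')^{\mathsf T}]$, so $\operatorname{tr}H\le C/b$. In the same way, $\psi(X,Q)=-b^{-1}\mathsf E[S(Z')\mid X,Q]$. Hence, for every bounded symmetric matrix function $A$,

$$
\mathsf E\operatorname{tr}(A(X)H)=\mathsf E\langle A(X)u(Q),\psi\rangle.
\quad\text{In particular,}\quad\mathsf E\operatorname{tr}H\le D\sqrt J. \tag{9}
$$

The next result shows that small Fisher information makes the perturbations in R3 harmless.

**Proposition 3.** *We have $\mathsf E\|v-\bar u\|+\mathsf E\|v-u(Q)\|\le Cb\sqrt J$.*

*Proof.* Fix $P$, and let $R=\mathbb E_{Z'}\|u(P+bZ')-\bar u\|$. We first show

$$
R\le2pb\operatorname{tr}H. \tag{10}
$$

This is an $L^1$ Poincaré inequality (cf. [20]). Suppose first that $h$ is smooth, and let $\varphi(z)=u(P+bz)$. The probability that a real number $s$ lies between two independent logistic variables equals twice their density at $s$. Resampling the coordinates of $Z'$ one at a time thus gives

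$$
R\le2\sum_j\mathbb E\|\partial_j\varphi(Z')\|.
$$

By convexity, $\|\partial_j\varphi(z)\|\le b\operatorname{tr}\nabla^2h(P+bz)$, which proves (10) for smooth $h$. For general $h$, mollify. The gradients converge boundedly almost everywhere, so both sides of (10) converge.

Now let $u_1\in\operatorname{BR}(\rho(P+e))$ with $\|e\|_1\le b$. This covers the points in R3, because $\theta\le1/C$. Let $\nu$ be a unit vector in the direction of $\bar u-u_1$, and put $Q'=P+e+b(Z'+\nu/\sqrt p)$. Adding the optimality inequalities of $u_1$ and $u(Q')$ gives $\langle u(Q')-u_1,Q'-P-e\rangle\le0$. Equivalently,

$$
\langle\bar u-u_1,Z'+\nu/\sqrt p\rangle\le\langle\bar u-u(Q'),Z'+\nu/\sqrt p\rangle.
$$

Integrate over the symmetric event $\{\|Z'\|\le3\sqrt p\}$. Its probability is at least $1/2$, since $\mathbb E\|Z'\|^2=p\pi^2/3$. The shift $e/b+\nu/\sqrt p$ has $\ell_1$ norm at most $2$, so (8) gives

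$$
\frac{\|\bar u-u_1\|}{2\sqrt p}\le4\sqrt p\;\mathbb E_{Z'}\|\bar u-u(Q')\|\le4\sqrt p\,\exp(2)\,R.
$$

Taking convex combinations yields $\|v-\bar u\|\le CR$. The triangle inequality, (10) and (9) finish the proof. ∎

**Step 4 (Entropy balance).** The noise produces entropy at rate $J_\Sigma/2$, and recursive averaging removes it at rate $p\rho$. We show that every other contribution is of lower order.

**Proposition 4.** *We have $J\le C\theta^{28}$ and $J_\Sigma\le2p\rho+C\theta^{29}$.*

*Proof.* We apply the deterministic test function

$$
\phi(x,P)\triangleq\mathbb E_{Z,Z'}\log q(x+\delta Z,P+bZ')
$$

along the trajectory.

*(i) The endpoints.* Since $q\le(\delta b)^{-p}$, we have $\phi\le C\log T$.

Let $q_*$ be the density of $(X,Q)$ given $t=T-1$. Then $q\ge q_*/T$. The second moment of $q_*$ is at most $CT^2$, so the Gaussian maximum-entropy bound gives

$$
\mathbb E\,\phi(x^{T-1},P^{T-1})=\int q_*\log q\ge\int q_*\log q_*-\log T\ge-C\log T.
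$$

One further step changes $\phi$ by at most $C$. Telescoping gives

$$
\mathsf E[\phi(x^+,P^+)-\phi(x,P)]\ge-\frac{C\log T}T\ge-C\theta^{35}. \tag{11}
$$

*(ii) One step.* Let $\Psi=\mathbb E_{Z,Z'}\|\psi(X,Q)\|$, so that $\mathsf E\Psi^2\le J$. The gradient $\nabla_P\phi$ is the convolution of $\psi$ with the smoothing kernel. Put all further derivatives on the kernel and use (8). At every point within $\ell_1$ distance $\delta$ of $x$ and $b$ of $P$, this gives

$$
\|\nabla_P^k\phi\|\le Cb^{1-k}\Psi\ \ (1\le k\le4),\qquad\|\nabla_x\nabla_P\phi\|\le C\Psi/\delta.
$$

We also have $\|\nabla_x^2\phi\|\le C/\delta^2$. One step of the algorithm stays in this neighborhood.

Expand first in $P$, to third order, and then in $x$, to first order. By (7), the left side of (11) equals $E_1+E_2+E_3+E_4$ plus a remainder, where

$$
\begin{aligned}
E_1&=\mathsf E\langle\beta,\psi\rangle,&
E_2&=\tfrac12\mathsf E\langle\Sigma(x),\nabla_Q\psi\rangle,\\
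E_3&=\tfrac16\mathsf E\langle\Theta(x),\nabla_Q^2\psi\rangle,\qquad&
E_4&=\alpha\,\mathsf E\langle v-x,\nabla_X\log q\rangle.
\end{aligned}
$$

By Cauchy–Schwarz and (4), the remainder has absolute value at most

$$
C\,\mathsf E\Big[\Big(\alpha+\frac{\|\beta\|^2}b+\frac{\|\beta\|}{b^2}+\frac1{b^3}+\frac\alpha\delta\Big)\Psi\Big]+\frac{C\alpha^2}{\delta^2}\le C\theta^{15}\sqrt J+C\theta^{40}.
$$

*(iii) The force.* We have

$$
\beta=\nabla F(X_{\mathcal K})-\rho Q+O(\delta\|Z\|+\rho b\|Z'\|).
$$

Integration by parts in $Q$ gives $\mathsf E\langle\nabla F(X_{\mathcal K}),\psi\rangle=0$ and $\mathsf E\langle Q,\psi\rangle=-p$. Therefore

$$
E_1=p\rho+O(\theta^{15}\sqrt J).
$$

*(iv) The noise.* Integration by parts in $Z'$ gives $\|\mathbb E_{Z'}\nabla_Q^k\psi\|\le Cb^{-k}\,\mathbb E_{Z'}\|\psi\|$ for $k=1,2$. By A4, replacing $\Sigma(x)$ and $\Theta(x)$ with their values at $X_{\mathcal K}$ thus costs at most

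$$
C\delta\,\mathsf E\big[\|Z\|\,\|\psi\|\big]\le C\theta^{15}\sqrt J.
$$

The new coefficients are functions of $X$ alone. Integration by parts in $Q$ gives $\mathsf E\langle\Sigma(X_{\mathcal K}),\nabla_Q\psi\rangle=-J_\Sigma$. Summing over repeated indices and using the symmetry of $\Theta$, it also gives

$$
\int q\,\Theta_{ijk}\partial_i\partial_j\psi_k
=-\int q\,\Theta_{ijk}\psi_i\partial_j\psi_k
=-\frac12\int q\,\Theta_{ijk}\partial_j(\psi_i\psi_k)
=\frac12\int q\,\Theta_{ijk}\psi_i\psi_j\psi_k.
$$

The last integral is $O(J/b)$. Hence

$$
E_2+E_3=-\tfrac12J_\Sigma+O(\theta^{15}\sqrt J+\theta^5J).
$$

*(v) The velocity.* Write $v-x=(u(Q)-X)+(v-u(Q))+\delta Z$. Integration by parts in $X$ gives $\mathsf E\langle u(Q)-X,\nabla_X\log q\rangle=p$, and this requires no regularity of $u$. By Proposition 3,

$$
|E_4|\le p\alpha+\frac{C\alpha}\delta\,(b\sqrt J+\delta)\le C\theta^{15}\sqrt J+C\theta^{35}.
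$$

*(vi) Conclusion.* Combining these estimates with (11),

$$
\tfrac12\varsigma^2J\le\tfrac12J_\Sigma\le p\rho+C\big(\theta^{15}\sqrt J+\theta^5J+\theta^{35}\big).
$$

For $\theta\le1/C$, the term $\theta^5J$ can be absorbed on the left, which gives $J\le C\theta^{28}$. Substituting this back gives the bound on $J_\Sigma$. ∎

**Step 5 (Energy balance).** We now convert the information bound into descent.

**Proposition 5.** *If $\Delta\ge U(x^0)-\min_{\mathcal K}U$, then*

$$
\mathsf E\,\Gamma(x,m)\le\frac\Delta{\alpha T}+D\sigma\sqrt{\rho/2}+C\theta^{15}.
$$

*Proof.* It suffices to treat $\Delta=U(x^0)-\min_{\mathcal K}U$, which is at most $C$. By R3 and convexity of $G$,

$$
\langle m,v-x\rangle+G(v)-G(x)\le-\Gamma(x,m)+C\rho\le C\rho. \tag{12}
$$

Define the energy

$$
V\triangleq\frac{U(x)}\alpha+\Big[\langle P,x\rangle+\frac{G(x)}\rho\Big]+h_b(P).
$$

We bound the one-step increments of its three terms.

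- By smoothness of $F$ and (12), the first term increases by at most $-\Gamma(x,m)+\langle\beta,v-x\rangle+C\rho$.
- By convexity of $G$ and (12), the bracket increases by at most $\langle\omega,x\rangle+C\alpha$.
- The distributional Hessian of $h$ is positive semidefinite, so (8) gives $\nabla^2h_b(P+z)\preceq e^{\|z\|_1/b}H$. The third term thus increases by at most $-\langle\omega,\bar u\rangle+\frac12(1+C/b)\langle\omega,H\omega\rangle$.

Adding these bounds and using (7),

$$
\mathsf E\,\Gamma(x,m)\le\mathsf E[V-V^+]+\mathsf E\langle\beta,v-\bar u\rangle+\tfrac12\mathsf E\operatorname{tr}(\Sigma(x)H)+C\,\mathsf E\big[(b^{-1}+\|\beta\|^2)\operatorname{tr}H\big]+C\rho.
$$

The first term telescopes. We have $U(x^{T_0})\le U(x^0)+C\alpha T_0$, and $V-U(x)/\alpha=\Gamma(x,m)/\rho+O(b)=O(1/\rho)$. Therefore

$$
\mathsf E[V-V^+]\le\frac\Delta{\alpha T}+C\theta^{19}.
$$

For the second term, Propositions 3 and 4 give $\mathsf E\|v-\bar u\|\le C\theta^9$. Since $\|v-\bar u\|\le D$, (4) and Cauchy–Schwarz give

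$$
\mathsf E\langle\beta,v-\bar u\rangle\le C\theta^{7}\theta^9+C\theta^{14}\theta^{9/2}\le C\theta^{16}.
$$

In the third term, replace $\Sigma(x)$ by $\Sigma(X_{\mathcal K})$, at a cost of at most $C\delta$. Then (9), A5 and Proposition 4 give

$$
\tfrac12\mathsf E\operatorname{tr}(\Sigma(X_{\mathcal K})H)
=\tfrac12\mathsf E\langle\Sigma(X_{\mathcal K})u(Q),\psi\rangle
\le\frac{D\sigma}{2\sqrt p}\sqrt{J_\Sigma}
\le D\sigma\sqrt{\rho/2}+C\theta^{15}.
$$

The fourth term is at most $C\theta^{19}$, because $\mathsf E\operatorname{tr}H\le C\theta^{14}$, $\operatorname{tr}H\le C\theta^5$ and $\mathsf E\|\beta\|^2\le C\theta^{14}$. ∎

### 2.2 The convergence rate of S-NEXT

**Theorem 6.** *Assume A1–A7 and run Algorithm 1 with the step sizes (2). Let $\Delta\ge U(x^0)-\min_{\mathcal K}U$, where $x^0$ is the mean initial point. Then the following hold for every agent $i$.*

*(a) [rate]*

$$
\frac1T\sum_{t<T}\mathbb E\operatorname{gap}(\tilde x_i^t)\le\frac\Delta{\alpha T}+D\sigma\sqrt{2\rho}+\frac{MD^3\alpha^2}{2\rho^2}+C\,T^{-15/49}. \tag{13}
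$$

*(b) [tuning] Take the upper bounds $M$ and $\Delta$ to be positive, and set*

$$
\gamma=\Big(\frac{M\Delta^2\sigma^4}{T^2}\Big)^{1/7},\qquad\alpha=\frac\Delta{D\gamma T},\qquad\rho=\frac{\gamma^2}{\sigma^2}.
$$

*If $T$ is large enough that $\alpha,\rho\le1$, the right side of (13) is at most $3D\gamma+C\,T^{-15/49}$.*

*Proof.* Combine (5) with Proposition 5. The first $T_0$ iterations add at most $CT_0/T\le C\theta^{19}$. This proves (13) with $\tilde x^t$ in place of $\tilde x_i^t$.

The gap is $C$-Lipschitz on $\mathcal K$, and (3) gives

$$
\sum_{t<T}\|\tilde x_i^t-\tilde x^t\|\le\frac{\|\mathbf x_\perp^0\|}\rho+\sum_{t<T}\|\mathbf x_\perp^t\|\le\frac C\rho+C\alpha T\le CT\theta^{21}.
$$

This proves (a). In (b), the three leading terms equal $D\gamma$, $\sqrt2\,D\gamma$ and $D\gamma/2$. ∎

The horizon need not be known in advance. Run epochs of length $2^k$ with $\alpha=2^{-5k/7}$ and $\rho=2^{-4k/7}$, and restart only the reported average at each epoch. The bounds on $\mathbf s^t$ and $\mathbf d^t$ in Proposition 1 hold for any step sizes in $(0,1]$. The proof therefore applies to each epoch with $\Delta=\max_{\mathcal K}U-\min_{\mathcal K}U$. Summing over epochs gives $O(T^{-2/7})$ for all $T$. These diminishing step sizes also satisfy the conditions of [1, Theorem 2].

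## 3 Application to Distributed Training of Neural Networks

Let $x$ collect the weights of a neural network, restricted to a compact convex set, and let $G$ be a convex Lipschitz regularizer. Agent $i$ owns a finite dataset, and $f_i(x,\xi)$ is $1/I$ times its loss on a fresh random mini-batch.

Suppose that the loss is convex, and that both the loss and the activations are $C^3$. The squared loss and $\tanh$ units used in [1] are an example. Then A1–A4 hold. The surrogate of [1], which linearizes the network inside the loss, satisfies A6. If the mini-batch covariance is degenerate, A5 can be enforced by adding to each gradient an independent vector drawn uniformly from a centered cube of any fixed positive size.

**Corollary 7 (linear speedup).** *Assume A1–A7. Suppose that the agents sample independently and that each $I g_i(x,\xi)$ has covariance at most $(\sigma_0^2/p)\,\mathrm{Id}$. With the tuning of Theorem 6(b) for $\sigma^2=\sigma_0^2/I$,*

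$$
\frac1T\sum_{t<T}\mathbb E\operatorname{gap}(\tilde x_i^t)\le\frac{3D\,(M\Delta^2\sigma_0^4)^{1/7}}{(IT)^{2/7}}+C\,T^{-15/49}.
$$

*Proof.* Covariances of independent vectors add, so A5 holds with $\sigma^2=\sigma_0^2/I$. ∎

The leading term is that of a single agent processing all $IT$ mini-batches in sequence.

**A practical example.** Take $I=1$, $\|m^0\|\le B$, and a constant $\kappa\ge0$. Consider

$$
v^t\in\operatorname{BR}\big(m^t+\kappa\rho(g^t-m^t)\big),\qquad x^{t+1}=(1-\alpha)x^t+\alpha v^t,\qquad m^{t+1}=(1-\rho)m^t+\rho g^t. \tag{14}
$$

For $G=0$, this recursion contains three familiar methods.

- With $\kappa=1$, it is momentum Frank–Wolfe.
- On an $\ell_\infty$ ball, a best response is a negative multiple of the sign vector. Then (14) is Lion with weight decay and momentum parameters $1-\kappa\rho$ and $1-\rho$.
- On a spectral-norm ball, a best response is a negative multiple of the polar factor. Then (14) is Muon with weight decay and exact orthogonalization. Plain momentum corresponds to $\kappa=1$, and Nesterov momentum to $\kappa=2-\rho$.

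**Corollary 8.** *Under A1–A5, both parts of Theorem 6 hold for the running average of (14), with $C$ also polynomial in $\kappa$.*

*Proof.* The recursion satisfies R1–R3 with $\lambda=0$, so Steps 2–5 apply. ∎

## 4 A Lower Bound without the Noise Assumptions

A Lipschitz Hessian and bounded noise are not enough to give a dimension-free version of Theorem 6.

**Theorem 9.** *There are absolute constants $c>0$ and $T_1$ such that the following holds. For all $T\ge T_1$ and $0<\alpha\le\rho\le1/2$, there is an instance with $I=1$, $p\le T+1$, $G=0$ and linear surrogates on which Algorithm 1 satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\operatorname{gap}(\tilde x^t)\ge\frac{c\,T^{-1/4}}{\log T}.
$$

*The instance satisfies A1–A3 with $D\le2$, $B\le3$ and $M=0$, and $F$ is convex with a $1$-Lipschitz gradient. Assumptions A4 and A5 are not imposed.*

*Proof.* All constants in this proof are absolute. The point $\hat x^t$ minimizes $\langle c^t,\cdot\rangle$ over $\mathcal K$, where $c^t=(1-\rho)d^t+\rho g^t$. This vector is a convex combination of $g^0,\dots,g^t$. For $1\le s\le t$, the weight of $g^s$ lies between $\frac12\rho(1-\rho)^{t-s}$ and $2\rho(1-\rho)^{t-s}$. It is at least $\rho/8$ when $t-s\le1/\rho$.

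We use two facts.

(i) Let $\nu=\rho\sqrt k/100$. Consider a weighted sum of independent random signs with at least $k/2$ weights of size at least $\rho/8$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, the sum is at most $-4\nu$ with probability at least $3/32$.

(ii) If $\mathcal K$ lies in the nonnegative orthant, then $\tilde x^t\ge\sum_{s<t}\pi_{t-s}\hat x^s$ coordinatewise. Here $\pi$ is the law of a sum of two independent geometric variables with means $1/\alpha$ and $1/\rho$. By Markov's inequality, $\pi$ gives mass at least $1/2$ to $[0,4/\alpha]$.

*Case 1: $\alpha\le T^{-3/4}$.* Take $\mathcal K=[0,1]$, $F(x)=x$, $x^0=1$ and no noise. Then $\operatorname{gap}(\tilde x^t)=\tilde x^t\ge(1-\alpha)^t$, whose time average is at least $cT^{-1/4}$.

*Case 2: $\alpha>T^{-3/4}$ and $\rho\ge T^{-1/2}$.* Take $k=\lfloor1/\rho\rfloor$, $\mathcal K=[0,1]$, $F(x)=\nu x$ and $x^0=0$. Add an independent random sign to each gradient. By (i), $\hat x^t=1$ with probability at least $3/32$ for every $t\ge k$. By (ii), the average gap is at least $c\nu$, which is of order $\sqrt\rho\ge T^{-1/4}$.

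*Case 3: $\alpha>T^{-3/4}$ and $\rho<T^{-1/2}$.* Let $k=\lfloor\alpha^{-2/3}\rfloor$, so that $k\le\sqrt T\le1/\rho$, and let $N=\lceil T/k\rceil$. Subscripts now denote coordinates $0,\dots,N$. Take

$$
\mathcal K=[0,1]\times\Big\{z\in\mathbb R_+^N:\sum_jz_j\le1\Big\},\qquad
F(x)=x_0+\sum_{j=1}^N\Big(\nu x_j+\frac{x_j^2}{200}\Big),
$$

and start from $x^0=(1,0,\dots,0)$. When $x_0=(1-\alpha)^t$ for some $1\le t\le T$, the oracle adds a random sign to coordinate $\lceil t/k\rceil$ of $\nabla F(x)$. Otherwise it is exact. Since $\nu\sqrt N\le1/50$, we have $\|g\|\le3$.

We always have $c_0^t=1$, so $x_0^t=(1-\alpha)^t$. Coordinate $j$ therefore receives noise exactly during its *stage* $(j-1)k<t\le jk$.

Before this stage, $c_j^t>0$, so $x_j^t=0$. During the stage, $x_j^t\le\alpha k$. The noiseless part of $c_j^t$ is then at most $\nu+2\rho\alpha k^2/100\le3\nu$.

Call a time $t$ in stage $j$ *good* if $c_j^t\le-\nu$. By (i), each time in the second half of a stage is good with probability at least $3/32$.

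At a good time $t$, the response $\hat x^t$ puts unit mass on coordinates $l\ge1$ with $c_l^t\le-\nu$. The stage of each such coordinate has already begun. If it has ended, then $c_l^t\ge-2\rho k(1-\rho)^{t-lk}$, which forces

$$
t-lk\le\rho^{-1}\log(200\sqrt k)\le\alpha^{-1}\log(200\sqrt k).
$$

Hence the good responses from times in $[t-4/\alpha,t]$ are supported on a deterministic set $A_t$ of $O(\log T/(\alpha k))$ coordinates.

Let $\mu_t=\sum_{l\in A_t}\tilde x_l^t$. Applying (ii) to the good times before $T/2$ gives $\frac1T\sum_{t<T}\mathbb E\mu_t\ge c$. Choosing $u=0$ in the definition of the gap, and using Cauchy–Schwarz,

$$
\operatorname{gap}(\tilde x^t)\ge\langle\nabla F(\tilde x^t),\tilde x^t\rangle\ge\frac{c\,\alpha k}{\log T}\,\mu_t^2.
$$

Jensen's inequality and $\alpha k\ge\frac12\alpha^{1/3}\ge\frac12T^{-1/4}$ finish the proof. ∎

## 5 Conclusions

On compact sets, with a Lipschitz Hessian and bounded, nondegenerate noise with Lipschitz first three moments, the running averages of S-NEXT approach stationarity at rate $T^{-2/7}$. The iteration needs no extrapolation, inner loop or second evaluation of a sample. The noise keeps the averaged gradient spread out, and the network and the surrogates then affect only the remainder. Theorem 9 shows that smoothness and bounded noise alone do not give this rate uniformly in the dimension.

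The result has three limitations. The parameter $\sigma^2$ can exceed the total noise variance by a factor of up to $p$. The remainder is smaller than the leading term only by a factor $T^{-1/49}$, so the horizon at which the leading term dominates is polynomial in the parameters but very large. Finally, we do not prove that the exponent $2/7$ is optimal under Assumption A.
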